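\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\Ball{\mathbb B}
\def\ALG{{\sf ALG}}\def\OPT{{\sf OPT}}\def\Par{{\sf P}}\def\V{{\sf V}}
\def\cE{\mathcal E}\def\cM{\mathcal M}\def\cG{\mathcal G}\def\cF{\mathcal F}
\def\cP{\mathcal P}\def\cD{\mathcal D}\def\cuL{\mathscr L}
\def\eps{\varepsilon}\def\de{{\rm d}}\def\<{\langle}\def\>{\rangle}\def\ind{\mathbf 1}
\def\bs{\boldsymbol\sigma}\def\bx{\boldsymbol x}\def\by{\boldsymbol y}\def\bz{\boldsymbol z}
\def\bm{\boldsymbol m}\def\be{\boldsymbol e}\def\bg{\boldsymbol g}\def\br{\boldsymbol r}
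\def\bD{\boldsymbol\Delta}\def\bzeta{\boldsymbol\zeta}

\title{The Iteration Complexity of Optimizing Mean-field Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ising mixed $p$-spin Hamiltonian $H_N$ is a Gaussian random function on $\{\pm1\}^N$. El Alaoui, Montanari and Sellke showed that, if an extended Parisi functional has a minimizer $\gamma_*$, then its minimum $\ALG$ can be reached up to an error $\eps$ with an unspecified number $C(\eps)$ of evaluations of $\nabla H_N$.

We determine the optimal number of evaluations. For every mixture $\xi$ it equals $(\kappa+o(1))/\eps$, where $\kappa=\frac12(\int_0^1\sqrt{\xi''\gamma_*})^2$. No minimizer is needed: $\kappa$ is defined in general through minimizing sequences, and it is always positive and finite. Our algorithm succeeds with probability $1-\alpha$ once $N\ge C\eps^{-2}\log(1/\alpha)$, and its preprocessing is polynomial in $1/\eps$. The matching lower bound holds for all algorithms that access $H_N$ through values and gradients, even with $o(N)$ parallel queries per round. Both bounds come from an exact formula for the best energy reachable in $k$ rounds.
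\end{abstract}

\section{Introduction}

Let $\boldsymbol G^{(p)}\in(\R^N)^{\otimes p}$, $p\ge2$, be independent tensors with i.i.d.\ standard normal entries. Fix a nonzero \emph{mixture} $\xi(t)=\sum_{p\ge2}c_p^2t^p$ with radius of convergence larger than one. We want to maximize over $\Sigma_N=\{-1,+1\}^N$ the Hamiltonian
\[
H_N(\bx)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\<\boldsymbol G^{(p)},\bx^{\otimes p}\>,\qquad
\E H_N(\bx)H_N(\by)=N\xi(\<\bx,\by\>/N).
\]
The case $\xi(t)=t^2/2$ is the Sherrington--Kirkpatrick (SK) model.

For $\gamma:[0,1)\to\R_{\ge0}$, the Parisi PDE and the Parisi functional are
\begin{gather*}
\partial_t\Phi_\gamma+\tfrac12\xi''(t)\big(\partial_x^2\Phi_\gamma+\gamma(t)(\partial_x\Phi_\gamma)^2\big)=0,\qquad \Phi_\gamma(1,x)=|x|,\\
\Par(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,\de t .
\end{gather*}
The optimum $\OPT_N=\max_{\Sigma_N}H_N/N$ converges to the infimum of $\Par$ over integrable non-decreasing $\gamma$ \cite{AC17}. El Alaoui, Montanari and Sellke \cite{AMS} considered the larger space $\cuL$ of all $\gamma\ge0$ such that $\xi''\gamma$ is integrable and has bounded variation on $[0,t]$ for every $t<1$. Set
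\[
\ALG=\inf_{\gamma\in\cuL}\Par(\gamma).
\]
Their main theorem assumes that this infimum is attained. For each fixed $\eps>0$ it gives an algorithm that evaluates $\nabla H_N$ at $C(\eps)$ points and, with probability tending to one as $N\to\infty$, returns $\bs\in\Sigma_N$ with $H_N(\bs)/N\ge\ALG-\eps$. Neither $C(\eps)$ nor the required dimension is quantified.

The best quantitative result that we know is due to Herman, Chakrabarti, Kim and Ozgul \cite{HCKO}, and concerns the SK model. Their algorithm uses $O(1/\eps)$ matrix--vector products. It succeeds with probability $1-\alpha$ if $N\ge C\eps^{-2}\log^2(e/\eps)\log(C/\alpha)$. It relies on the full support of the SK order parameter, and on an oracle for that order parameter and its PDE solution. Whether the order $1/\eps$ can be improved was not settled there.

We prove the following for every mixture, with no assumption on minimizers.
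\begin{enumerate}
\item For each $k$, the best energy reachable in $k$ rounds of gradient queries is the value $\ALG_k$ of a scalar martingale problem. One query per round reaches it, and $o(N)$ queries per round do not exceed it.
\item We have $\ALG_k=\ALG-(\kappa+o(1))/k$, with an explicit $\kappa=\kappa(\xi)\in(0,\infty)$. Hence the optimal $C(\eps)$ is $(\kappa+o(1))/\eps$. To our knowledge, both the lower bound of order $1/\eps$ and the constant are new even for SK.
\item The optimal constant is approached by an algorithm that needs only $N\ge C\eps^{-2}\log(1/\alpha)$. In place of an oracle for the Parisi PDE, it solves one linear program of size polynomial in $1/\eps$.
\end{enumerate}
The lower bound is a statement about the query model. It places no limit on computation between queries, but it does not cover algorithms that read the tensors directly.

\subsection{Further background}

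Subag \cite{Sub} optimized spherical models along a path with orthogonal increments. Montanari \cite{Mon} introduced incremental message passing for the SK model. It was extended to mixtures in \cite{AMS} and to external fields in \cite{Sel}, and a method based on Hessians appears in \cite{JSS}. Huang and Sellke \cite{HS} proved, for even mixtures, that Lipschitz algorithms cannot exceed $\ALG$. Their theorem does not address the cost of approaching $\ALG$. In statistical estimation, lower bounds at each fixed number of iterations go back to \cite{CMW}.

A mixture has \emph{no overlap gap} if a strictly increasing function minimizes $\Par$ among non-decreasing ones. That function then minimizes $\Par$ over $\cuL$, so that $\ALG=\lim_N\OPT_N$ \cite[Section 6.3]{AMS}. For the SK model this property is the subject of the recent preprints \cite{Che,Ope}; see \cite{Lop} for positive temperature. Our proofs do not use them.

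Several of our tools are borrowed. Exactly Gaussian vectors were extracted from matrix iterations by Li and Wei \cite{LW} and by Reeves \cite{Ree}. The idea of running this construction in place of the Onsager correction is from \cite{HCKO}, as are the use of one query for a whole time interval and the control of errors through the centering of later increments. We extend this approach to nonlinear gradients. The description of $\ALG$ by martingales appears in \cite[Section 4]{AMS} and \cite{Mou25}. The duality behind it follows \cite{AC15,JT,Mou23}, and we rederive the form that we need. The new ingredients are the exact problem for $k$ rounds, and the changes of clock and the density estimate that give its asymptotics.

\subsection{Notations}

For $\bx,\by\in\R^N$ let $\<\bx,\by\>_N=\<\bx,\by\>/N$ and $\|\bx\|_N^2=\<\bx,\bx\>_N$. Other Euclidean norms are written $|\cdot|$. Gradients are only evaluated in the ball $\|\bx\|_N\le1$. Constants $C,c>0$ depend only on $\xi$ unless we say otherwise. We set
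\[
w(t)=\sqrt{\xi''(t)},\qquad K=\frac12\Big(\sum_{p\ge2}p(p+1)^2c_p^2\Big)^{1/2}.
\]
We use the sub-Gaussian and sub-exponential norms $\psi_2,\psi_1$, and the inequalities of Hoeffding, Bernstein and Dudley, as in \cite{Ver}. We also use two classical facts about a martingale bounded by one. Its quadratic variation has $\psi_1$-norm at most $C$, by the energy inequality. Its transforms by predictable multipliers bounded by one have $L^p$-norm at most $p$ for $p\ge2$ \cite{Bur}, and hence $\psi_1$-norm at most $C$.

\section{Achievability}

\subsection{Value achieved with $k$ gradient evaluations}

\begin{definition}
A \emph{$k$-step scheme} is a real random vector $m=(m_0,g_1,m_1,\dots,g_k,m_k)$ with the following properties, where $\cF_j=\sigma(m_0,g_1,\dots,g_j,m_j)$. Each $g_j$ is standard normal and independent of $\cF_{j-1}$, the sequence $(m_j)$ is an $(\cF_j)$-martingale, and $|m_k|=1$.
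\end{definition}

A \emph{grid} is a sequence $0=t_0\le t_1\le\dots\le t_{k+1}=1$. Given a grid $t$ and a scheme $m$, let
\[
s_j=\sqrt{\xi'(t_j)-\xi'(t_{j-1})},\qquad \V_t(m)=\sum_{j=1}^ks_j\,\E[g_jm_j].
\]
The \emph{grid of $m$} is given by $t_j=\E m_{j-1}^2$ for $j\ge1$. The \emph{value} $\V(m)$ is $\V_t(m)$ for this grid. Define
\begin{equation}\label{eq:algk}
\ALG_k=\sup\{\V(m):\ m\text{ is a $k$-step scheme}\}.
\end{equation}

\begin{theorem}\label{thm:scheme}
Let $m$ be a $k$-step scheme whose grid satisfies $t_0<\dots<t_k$. Put $b_j=\sqrt{t_j-t_{j-1}}$ and $\varrho=1+\max_{j\le k}b_{j+1}/b_j$. For $N>k$, the algorithm of Section \ref{sec:iteration} uses $k$ gradient evaluations, $N(k+1)$ draws from the conditional laws of the scheme, and $O(Nk^2)$ other operations. For every $L\ge1$, its output $\bs\in\Sigma_N$ satisfies
\[
\Big|\frac1NH_N(\bs)-\V(m)\Big|\le C\varrho\Big(\sqrt{\frac LN}+\frac{kL}N\Big)
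\]
with probability at least $1-e^{-L}$.
\end{theorem}

The proof is in Section \ref{sec:proofscheme}. By Proposition \ref{prop:dual}(a) and Lemma \ref{lem:LP}, nothing is lost in \eqref{eq:algk} by using schemes with at most $k$ steps, such a grid, and finitely many states. So for fixed $k$, every energy below $\ALG_k$ is reached with $k$ gradient evaluations and $O(N)$ other operations.

\subsection{The rate of convergence to the extended variational principle}

\begin{proposition}\label{prop:mu}
There is a finite measure $\mu_*$ on $(0,1)$ such that $\xi''\gamma_n\,\de t\to\mu_*$ vaguely on $(0,1)$ whenever $\gamma_n\in\cuL$ and $\Par(\gamma_n)\to\ALG$. The density $\rho$ of the absolutely continuous part of $\mu_*$ is positive almost everywhere.
\end{proposition}

In particular, $\rho=\xi''\gamma_*$ if a minimizer $\gamma_*\in\cuL$ exists. In all cases we define
\[
\kappa=\frac12\Big(\int_0^1\sqrt{\rho(t)}\,\de t\Big)^2\in(0,\infty).
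\]

\begin{theorem}\label{thm:rate}
For every mixture and every $k\ge1$, we have $0\le\ALG-\ALG_k\le K/(k+1)$. Moreover,
\[
\lim_{k\to\infty}k\,(\ALG-\ALG_k)=\kappa .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
For every mixture $\xi$ and every $\kappa'>\kappa$, there are a constant $C=C(\xi,\kappa')$ and a randomized algorithm with the following property. Let $0<\eps\le1/C$, $0<\alpha\le1/2$ and $N\ge C\eps^{-2}\log(1/\alpha)$. The algorithm uses at most $\kappa'/\eps$ gradient evaluations and $CN\eps^{-2}+\eps^{-C}$ other operations. With probability at least $1-\alpha$, it outputs $\bs\in\Sigma_N$ with
\[
\frac1NH_N(\bs)\ge\ALG-\eps .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
If $\xi$ is even and has no overlap gap, then Theorem \ref{thm:main} holds with $\OPT_N$ in place of $\ALG$.
\end{corollary}

These four statements are proved in Section \ref{sec:variational}.

\begin{remark}
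We charge one unit for real arithmetic, comparisons, integer parts, square roots, and uniform or Gaussian samples. We charge the same for evaluating $\xi'$ and the Gaussian density and quantile function. The program contains finitely many constants that depend on $(\xi,\kappa')$. Everything that depends on $\eps$ is computed within the stated cost.
\end{remark}

\section{Message passing algorithms}

\subsection{The general iteration}\label{sec:iteration}

Fix a scheme as in Theorem \ref{thm:scheme}. Set $\bx^0=\bm^{-1}=0$, and draw the coordinates of $\bm^0\in\R^N$ independently from the law of $m_0$. Note that $\nabla H_N(0)=0$. For $j=1,\dots,k$, do the following.
\begin{enumerate}
\item Let $\bD^j=\bm^{j-1}-\bm^{j-2}$. Let $\be^j$ be its component orthogonal to $\be^1,\dots,\be^{j-1}$, rescaled so that $\|\be^j\|_N=1$. If that component vanishes, take any unit vector orthogonal to the earlier ones. Let $P_j$ be the projection onto the span of $\be^1,\dots,\be^j$.
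\item Evaluate the gradient at $\bx^j=\bx^{j-1}+b_j\be^j$. With a fresh $\bzeta^j\sim{\sf N}(0,s_j^2I_N)$, set
\[
\bg^j=s_j^{-1}\Big(P_j^\perp\big(\nabla H_N(\bx^j)-\nabla H_N(\bx^{j-1})\big)+P_j\bzeta^j\Big).
\]
\item Independently for each $i\le N$, draw $m^j_i$ from the conditional law of $m_j$ given $(m_0,g_1,\dots,m_{j-1},g_j)=(m_i^0,g_i^1,\dots,m_i^{j-1},g_i^j)$.
\end{enumerate}
The output is $\bs=\bm^k$. It already lies in $\Sigma_N$, so no rounding is needed.

We state the state evolution in a generality that also serves the lower bound. For a subspace $V$ with orthogonal projection $P$, let
\[
H^V(\bx)=H_N(P\bx)+\<\nabla H_N(P\bx),\bx-P\bx\>.
\]
This function determines $H_N$ and $\nabla H_N$ on $V$. Fix integers $0=n_0<n_1<\dots<n_{k+1}=D\le N$. For $u,v$ in the unit ball $\Ball$ of $\R^D$, put
\[
q_j(u,v)=\sum_{i\le n_j}u_iv_i,\qquad Q_j(u,v)=\xi'(q_j(u,v))-\xi'(q_{j-1}(u,v)).
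\]
The kernel $Q_j$ is positive semidefinite. Let $\bzeta^j:\Ball\to\R^N$ be fresh centered Gaussian fields whose coordinates are independent with covariance $Q_j$.

An \emph{exploration} consists of random vectors $\be^1,\dots,\be^D$, orthonormal for $\<\cdot,\cdot\>_N$, and a filtration $(\cG_j)$. Write $V_j$ for the span of $\be^1,\dots,\be^{n_j}$, and $P_j$ for the projection onto $V_j$. We require that $\cG_0$ be independent of $H_N$, and that $\be^1,\dots,\be^{n_j}$ be $\cG_{j-1}$-measurable. We also require that $\cG_j$ be generated by $\cG_{j-1}$, $H^{V_j}$, $\bzeta^j$ and further fresh randomness. Define
\[
\bx^j(u)=\sum_{i\le n_j}u_i\be^i,\qquad
\bz^j(u)=P_j^\perp\big(\nabla H_N(\bx^j(u))-\nabla H_N(\bx^{j-1}(u))\big)+P_j\bzeta^j(u),
\]
and $\bz=\bz^1+\dots+\bz^k$.

\begin{proposition}[Exact state evolution]\label{prop:SE}
For every exploration, the following hold.
\begin{itemize}
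\item[(a)] The field $\bz^j$ is $\cG_j$-measurable, independent of $\cG_{j-1}$, and distributed as $\bzeta^j$.
\item[(b)] There is a centered Gaussian field $Y$ such that, for all $u\in\Ball$,
\[
H_N(\bx^{k+1}(u))/N=\<\bz(u),\bx^{k+1}(u)\>_N+Y(u).
\]
\item[(c)] Let $X$ be $\sqrt N\,Y$ or a coordinate of $\bz$. Then $X(u)$, $\partial_vX(u)$ and $\partial_v\partial_{v'}X(u)$ have variance at most $C$, for all $u,v,v'\in\Ball$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:SE}.

\subsection{Choice of the scheme}

Once a grid is chosen, a good scheme can be found by linear programming. Fix an integer $\ell>k+1$ and a grid $\bar t$ with entries in $\ell^{-1}\mathbb Z$. Let $\eta=(k+1)/\ell$. Split $\R$ into $\ell$ intervals of equal Gaussian measure, and let $\bar g_j$ be the conditional mean of $g_j$ given the interval that contains it.

The unknowns are the laws of the $k$ triples $(m_{j-1},\bar g_j,m_j)$, with $m_j\in\ell^{-1}\mathbb Z\cap[-1,1]$. The constraints are:
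\begin{itemize}
\item consecutive triples give the same law to $m_j$, and $|m_k|=1$;
\item $\bar g_j$ is uniform on its $\ell$ values and independent of $m_{j-1}$;
\item $\E[m_j\mid m_{j-1}]=m_{j-1}$ and $|\E m_{j-1}^2-\bar t_j|\le5\eta$.
\end{itemize}
We maximize $\sum_j\bar s_j\E[\bar g_jm_j]$, where $\bar s_j$ is computed from $\bar t$ and the coefficients are rounded to multiples of $1/\ell$. This is a rational linear program, solvable in time $\ell^{O(1)}$. A feasible point defines a scheme: draw $m_j$ from its conditional law given $(m_{j-1},\bar g_j)$. Each draw costs $O(\log\ell)$ by binary search.

\begin{lemma}\label{lem:LP}
Suppose that the grid of some scheme $m$ is within $2/\ell$ of $\bar t$ in every entry. Then the program is feasible. An optimal point defines a scheme whose grid is within $5\eta$ of $\bar t$ and whose value is at least $\V(m)-Ck\sqrt\eta$.
\end{lemma}

\begin{proof}
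Round each of $(1-\eta)m_0$ and $(1-\eta)(m_j-m_{j-1})$ at random, without bias, to a neighboring multiple of $1/\ell$. The partial sums $m_j'$ form a martingale with $|m_j'-(1-\eta)m_j|\le\eta$. Hence $|m_j'|\le1$ and $|m_j'-m_j|\le2\eta$. Replace $m_k'$ by a random sign with conditional mean $m'_k$. Second moments have changed by at most $4\eta$, so we obtain a feasible point.

We have $\E|g_j-\bar g_j|\le C/\sqrt\ell$. Also, moving a grid by $5\eta$ changes each $s_j$ by at most $C\sqrt\eta$. So the objective at our point is within $Ck\sqrt\eta$ of $\V(m)$. Likewise, the objective at any feasible point is within $Ck\sqrt\eta$ of the value of the scheme that it defines.
\end{proof}

\section{Optimality and stochastic control}

A \emph{$(k,d)$-query algorithm} works in $k$ rounds. In each round it chooses $d$ points, as a measurable function of a random seed and of earlier answers, and receives $H_N$ and $\nabla H_N$ at these points. Its output $\bs\in\Sigma_N$ is any measurable function of the seed and the answers.

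\begin{theorem}\label{thm:lower}
For all $N,k,d\ge1$ and $\eta\in(0,1)$, every $(k,d)$-query algorithm satisfies
\[
\P\big(H_N(\bs)/N\ge\ALG_k+\eta\big)\le\exp\big(Ckd\log(2/\eta)-N\eta^2/C\big).
\]
\end{theorem}

The proof is in Section \ref{sec:prooflower}. Together with Theorem \ref{thm:rate}, it shows that the constant in Theorem \ref{thm:main} is optimal.

\begin{corollary}\label{cor:lower}
For $0<\kappa'<\kappa$ there is $C=C(\xi,\kappa')$ such that the following holds. If $\eps\le1/C$, $k\le\kappa'/\eps$ and $kd\le N\eps^2/(C\log(1/\eps))$, then every $(k,d)$-query algorithm has
\[
\P\big(H_N(\bs)/N\ge\ALG-\eps\big)\le e^{-N\eps^2/C}.
\]
\end{corollary}

For a quadratic Hamiltonian on the sphere, the Lanczos method needs only $O(\eps^{-1/2})$ gradients. The corollary rules out any such acceleration on the hypercube.

To compare $\ALG_k$ with $\ALG$, we write both as control problems. Let $\cM$ be the class of continuous martingales $(M_t)_{t\in[0,1]}$, on arbitrary filtered spaces, such that $|M_1|=1$ and $\<M\>_t=\int_0^ta_s^2\,\de s$ for a progressive process $a\ge0$. The initial value may be random. Set
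\[
f_M(t)=\E M_t^2,\qquad \cE(M)=\E\int_0^1w(t)a_t\,\de t .
\]
On an extension of the space, $\de M=a\,\de B$ for a Brownian motion $B$. Tossing a coin at time zero shows that the set of pairs $(\cE(M),f_M)$ is convex. With $f^{\circ j}$ the $j$-th iterate of $f$, and $\mu$ a finite measure on $[0,1]$, define
\begin{gather*}
\cM_k=\{M\in\cM:f_M^{\circ(k+1)}(0)=1\},\qquad \cM_\infty=\{M\in\cM:f_M(t)\ge t\text{ for all }t\},\\
\cP(\mu)=\sup_{M\in\cM}\Big\{\cE(M)+\frac12\int(f_M(t)-t)\,\mu(\de t)\Big\}.
\end{gather*}
Since $f_M$ is non-decreasing and $f_M(1)=1$, we have $\cM_k\subseteq\cM_{k+1}\subseteq\cM_\infty$.

\begin{proposition}\label{prop:dual}
(a) We have $\ALG_k=\sup_{\cM_k}\cE$. This is also the supremum of $\V$ over $k'$-step schemes with $k'\le k$ and $t_0<\dots<t_{k'}$. For every $k$-step scheme $m$ and every grid $t$,
\begin{equation}\label{eq:penalty}
\V_t(m)\le\ALG_k+K\max_{1\le j\le k}(t_j-\E m_{j-1}^2)_+ .
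\end{equation}
(b) We have $\ALG=\sup_{\cM_\infty}\cE=\min_\mu\cP(\mu)$. The minimum is attained at a measure $\mu_*$ on $(0,1)$ of mass at most $2K$.
\end{proposition}

This suggests the value of $\kappa$. One round moves time from $t$ to $f_M(t)$. If $f_M(t)=t+h(t)$ with $h$ small and slowly varying, about $\int\de t/h$ rounds are needed, and the energy lost is about $\frac12\int h\,\de\mu_*$. The product is smallest, and equal to $\kappa$, when $h$ is proportional to $\rho^{-1/2}$. A proof must exclude two ways of doing better: $\mu_*$ could be singular, and $h$ could oscillate within a round. We do this in Sections \ref{sec:positive} and \ref{sec:speed}.

\section{Proof of Theorem \ref{thm:scheme}}\label{sec:proofscheme}

\subsection{Reduction to a deterministic function}

Define $\bD^{k+1}$ and $\be^{k+1}$ by step 1 of the iteration. Let $b=(b_1,\dots,b_{k+1})$, which is a unit vector. Regard the vector $\bzeta^j$ of step 2 as the value at $b$ of the field $\bzeta^j$. The algorithm is then an exploration with $n_j=j$ and $\bg^j=\bz^j(b)/s_j$.

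By Proposition \ref{prop:SE}(a), the fields $\bz^j$ and the randomness used for the draws are all independent. So the $N$ coordinates of $(\bm^0,\bz^1,\bm^1,\dots,\bz^k,\bm^k)$ are i.i.d., and each follows the scheme. The field $\bz^j(u)-Q_j(u,b)\bz^j(b)/s_j^2$ is independent of $\bg^1,\dots,\bg^k$ and of the draws. Therefore
\begin{equation}\label{eq:Psi}
\Psi(u):=\E\<\bz(u),\bs\>_N=\sum_{j=1}^k\Gamma_jQ_j(u,b),\qquad \Gamma_j=\frac{\E[g_jm_j]}{s_j}.
\end{equation}
In particular $\Psi(b)=\V(m)$. By Proposition \ref{prop:SE}(c), the Hessian of $\Psi$ has operator norm at most $C$ on $\Ball$.

Let $\hat b_i=\<\be^i,\bs\>_N$. Since $\bs=\sum_i\bD^i\in V_{k+1}$, we have $|\hat b|=1$ and $\bs=\bx^{k+1}(\hat b)$. Proposition \ref{prop:SE}(b) gives
\[
H_N(\bs)/N=\Psi(\hat b)+\tilde Y(\hat b),\qquad \tilde Y(u)=Y(u)+\<\bz(u),\bs\>_N-\Psi(u).
\]
With $S=\sup_{\Ball}|\nabla\tilde Y|$, Taylor's formula yields
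\begin{equation}\label{eq:taylor}
|H_N(\bs)/N-\V(m)|\le|\tilde Y(b)|+S^2+C|\hat b-b|^2+|\nabla\Psi(b)\cdot(\hat b-b)|.
\end{equation}
The field $\tilde Y-Y$ is a centered average of $N$ i.i.d.\ terms, each a Gaussian field times a sign. By Proposition \ref{prop:SE}(c), $\tilde Y(u)$ and its first two directional derivatives have $\psi_2$-norm at most $C/\sqrt N$. Dudley's inequality for $(u,v)\mapsto\partial_v\tilde Y(u)$ on $\Ball^2$ then gives $\|S^2\|_{\psi_1}\le Ck/N$.

\subsection{The orthogonalization error}

Let $\br^i=b_i\be^i-\bD^i$. Since $\bm^{i-2}\perp\be^i$, we have the identities
\begin{align}
\hat b_i-b_i&=\<\be^i,\bs-\bm^{i-1}\>_N-\<\be^i,\br^i\>_N,\label{eq:id1}\\
b_i(\hat b_i-b_i)&=\tfrac12(\|\bD^i\|_N^2-b_i^2)+\<\bD^i,\bs-\bm^{i-1}\>_N-\tfrac12\|\br^i\|_N^2+\<\br^i,\bs-\bm^{i-1}\>_N.\label{eq:id2}
\end{align}

\begin{lemma}\label{lem:orth}
Each of $\sum_i\|\br^i\|_N^2$, $|\hat b-b|^2$ and $\sum_i|\<\br^i,\bs-\bm^{i-1}\>_N|$ has $\psi_1$-norm at most $Ck/N$.
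\end{lemma}

\begin{proof}
Let $\by$ be $\cG_{i-1}$-measurable with $\|\by\|_N\le1$. We claim that each of
\[
\<\by,\bs-\bm^{i-1}\>_N,\qquad \Big(\sum_{j>i}\<\be^i,\bD^j\>_N^2\Big)^{1/2},\qquad \|\bD^i\|_N-b_i
\]
has $\psi_2$-norm at most $C/\sqrt N$.

Given $\cG_{i-1}$, the coordinates of $\bm^{i-1},\dots,\bm^k$ are independent martingales bounded by one. The first bound is thus Hoeffding's inequality.

The second variable is $|\sum_{n\le N}U_n|$, where the vectors $U_n=N^{-1}e^i_n(\Delta^j_n)_{j>i}$ are conditionally independent and centered. By the bound on quadratic variations, $|U_n|$ has conditional $\psi_2$-norm at most $C|e^i_n|/N$. So the conditional mean of $|\sum_nU_n|$ is at most $C/\sqrt N$. Its Doob martingale has $n$-th increment bounded by $|U_n|+\E[|U_n|\mid\cG_{i-1}]$. The second bound follows from the sub-Gaussian form of Azuma's inequality.

For the third, $|\|\bD^i\|_N-b_i|>x$ implies $|\|\bD^i\|_N^2-b_i^2|>x\max(b_i,x)$. The variables $(\Delta^i_n)^2$ are i.i.d., at most $4$, and have variance at most $4b_i^2$. Bernstein's inequality bounds the probability by $2e^{-cNx^2}$. This proves the claim.

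Now
\[
\|\br^i\|_N\le\big|\|\bD^i\|_N-b_i\big|+2\|P_{i-1}\bD^i\|_N,\qquad
\sum_j\|P_{j-1}\bD^j\|_N^2=\sum_i\sum_{j>i}\<\be^i,\bD^j\>_N^2 .
\]
The triangle inequality for the $\psi_1$-norm gives the first assertion. The second follows from \eqref{eq:id1}. For the third, write $\br^i=\|\br^i\|_N\,\by$ and use $|\<\br^i,\bs-\bm^{i-1}\>_N|\le\|\br^i\|_N^2+\<\by,\bs-\bm^{i-1}\>_N^2$.
\end{proof}

\subsection{The linear term}

Differentiating \eqref{eq:Psi} gives $\partial_i\Psi(b)=\omega_ib_i$, where $\omega_{k+1}=0$ and
\[
\omega_i=\Gamma_i\,w(t_i)^2+\sum_{i<j\le k}\Gamma_j\big(w(t_j)^2-w(t_{j-1})^2\big),\qquad i\le k.
\]
We have $|\E[g_jm_j]|=|\E[g_j(m_j-m_{j-1})]|\le b_{j+1}$. The ratio $\xi''(t)/\xi''(t/2)$ is bounded on $(0,1]$, so $s_j^2\ge b_j^2\xi''(t_j/2)/2\ge cb_j^2w(t_j)^2$. Hence $|\Gamma_j|\le C\varrho/w(t_j)$. The $j$-th term of the sum is then at most $C\varrho(w(t_j)-w(t_{j-1}))$ in absolute value, and so $|\omega_i|\le C\varrho$.

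Multiply \eqref{eq:id2} by $\omega_i$ and sum over $i$. By Lemma \ref{lem:orth}, the terms with $\br^i$ contribute a variable of $\psi_1$-norm at most $C\varrho k/N$. The other terms give the average of $N$ independent copies of the centered variable
\[
\sum_i\omega_i\Big(\tfrac12(\Delta_i^2-b_i^2)+\Delta_i(m_k-m_{i-1})\Big)
=m_k\sum_i\omega_i\Delta_i-\sum_i\omega_im_{i-2}\Delta_i-\tfrac12\sum_i\omega_i(\Delta_i^2+b_i^2),
\]
where $\Delta_i=m_{i-1}-m_{i-2}$ and $m_{-1}=0$. The first two sums on the right are martingale transforms, and the third is controlled by the quadratic variation. So this variable has $\psi_1$-norm at most $C\varrho$. By Bernstein's inequality, the average is at most $C\varrho(\sqrt{L/N}+L/N)$ in absolute value, with probability at least $1-e^{-L}/2$.

We have now bounded every term in \eqref{eq:taylor}, and the estimate of the theorem follows. The projections in each step cost $O(Nk)$ operations. \qed

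\section{Analysis of the variational principle and proofs of Theorems \ref{thm:rate} and \ref{thm:main}}\label{sec:variational}

\subsection{Changes of clock and duality}

For $\theta\in(0,1]$, let $w_\theta(t)=\theta^{3/2}w(\theta t)$.

\begin{lemma}\label{lem:clock}
Let $M\in\cM$.
\begin{itemize}
\item[(a)] There is $M^{[\theta]}\in\cM$ with $f_{M^{[\theta]}}(t)=1-\theta+\theta f_M(1\wedge(t/\theta))$ and
\[
\cE(M^{[\theta]})=\E\int_0^1w_\theta(t) a_t\,\de t\ge\cE(M)-K(1-\theta).
\]
\item[(b)] Suppose $M\in\cM_\infty$. Let $T$ be adapted and absolutely continuous, with $T_0=0$, $T'\ge1/2$ and $t\le T_t\le t+s$ for a constant $s$. Put $\theta=1/(1+s)$. Then some $\hat M\in\cM_\infty$ has $\cE(\hat M)\ge\E\int_0^1w_\theta(t) a_t\sqrt{T'_t}\,\de t$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) take $T_t=t$. In both cases $\theta T_1\le1$. The stopping times $\tau_t=1\wedge\inf\{r:\theta T_r\ge t\}$ are Lipschitz in $t$, and $\tau_1=1$. At time zero, choose $\hat M_t=M_{\tau_t}$ with probability $\theta$, and $\hat M\equiv1$ otherwise. Then $\hat M\in\cM$. A change of variables and the monotonicity of $w$ give
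\[
\cE(\hat M)=\theta\,\E\int_0^1w(\theta T_t)\,a_t\sqrt{\theta T_t'}\,\de t\ge\E\int_0^1w_\theta(t)a_t\sqrt{T_t'}\,\de t,
\]
with equality in case (a). In case (b), $\tau_t\ge(t/\theta-s)_+$, so $f_{\hat M}(t)\ge1-\theta+t-\theta s=t$.

It remains to prove the inequality in (a). The number $w(t)$ is the $\ell^2$-norm of the sequence $(\sqrt{p(p-1)}\,c_pt^{p/2-1})_p$. To obtain $w_\theta(t)$, multiply the $p$-th entry by $\theta^{(p+1)/2}$. Hence
\[
\int_0^1(w-w_\theta)^2\,\de t\le\sum_ppc_p^2\big(1-\theta^{(p+1)/2}\big)^2\le K^2(1-\theta)^2.
\]
Now use Cauchy--Schwarz and $\E\int_0^1a_t^2\,\de t\le1$.
\end{proof}

We recall some facts from \cite[Section 6.1]{AMS}. For a step function $\gamma\ge0$, the solution $\Phi=\Phi_\gamma$ is even, convex and $1$-Lipschitz in $x$. Its $x$-derivatives are bounded away from $t=1$, and
\begin{equation}\label{eq:lip}
\|\Phi_\gamma-\Phi_{\gamma'}\|_\infty\le\|\xi''(\gamma-\gamma')\|_1 .
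\end{equation}
This defines $\Phi_\gamma$ and $\Par(\gamma)$ by continuity whenever $\gamma\ge0$ and $\xi''\gamma$ is integrable.

The derivative bounds are uniform over $\gamma\le n$. To see this, use the time variable $r=\xi'(t)$ and let $D_j(r)=\|\partial_x^j\Phi(r,\cdot)\|_\infty$. Duhamel's formula gives, for $r<r'<\xi'(1)$,
\[
D_{j+1}(r)\le\frac{D_j(r')}{\sqrt{r'-r}}+C_jn\int_r^{r'}\frac{D_{j+1}(s)+\max_{1\le i\le j}D_i(s)^2}{\sqrt{s-r}}\,\de s .
\]
The singular Gronwall lemma now applies inductively, starting from $D_1\le1$. The bounds pass to every measurable $\gamma\le n$. For such $\gamma$, each $\partial_x^j\Phi$ is therefore Lipschitz in time away from $t=1$, and It\^o's formula applies to it (see \cite[Proposition 22]{JT}).

\begin{lemma}\label{lem:verify}
If $\gamma\ge0$ and $\xi''\gamma$ is integrable, then $\Par(\gamma)=\cP(\xi''\gamma\,\de t)$. If $\gamma$ is bounded, the supremum defining $\cP$ is attained at $M_t=\partial_x\Phi(t,X_t)$, where $\de X=\xi''\gamma\,\partial_x\Phi(t,X)\,\de t+w\,\de B$ and $X_0=0$.
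\end{lemma}

\begin{proof}
Both sides are continuous in $\xi''\gamma\in L^1$, so we may assume that $\gamma$ is bounded. Given $M\in\cM$ with $\de M=a\,\de B$, let $\de X=\xi''\gamma M\,\de t+w\,\de B$ and $X_0=0$. It\^o's formula gives
\begin{align*}
\cE(M)+\int_0^1\xi''\gamma f_M\,\de t=\E[M_1X_1]\le\E|X_1|
&=\Phi(0,0)+\E\int_0^1\xi''\gamma\Big(M\,\partial_x\Phi-\tfrac12(\partial_x\Phi)^2\Big)\de t\\
&\le\Phi(0,0)+\frac12\int_0^1\xi''\gamma f_M\,\de t .
\end{align*}
The process $M$ in the statement is a martingale with $a=w\,\partial_x^2\Phi\ge0$. By Girsanov's theorem $X_1\neq0$ almost surely, so $M_1={\rm sign}(X_1)$. Thus $M\in\cM$, and both inequalities are equalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
(a) Let $A_k=\sup_{\cM_k}\cE$. For $M\in\cM_k$, the times $t_j=f_M^{\circ j}(0)$ increase strictly until they reach $1$, say at $j=k'+1$. Put $m_j=M_{t_j}$ and $g_j=s_j^{-1}\int_{t_{j-1}}^{t_j}w\,\de B$ for $j\le k'$. Since $f_M(t_{k'})=1$, the martingale is constant after $t_{k'}$. So this is a $k'$-step scheme with grid $t$ and value $\cE(M)$. Adding idle steps gives $\ALG_k\ge A_k$.

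It now suffices to prove \eqref{eq:penalty} with $A_k$ in place of $\ALG_k$. By continuity in $t$, assume that $t$ is strictly increasing. Take a Brownian motion $B$ independent of $m_0$, and realize $g_j$ as above. A second Wiener integral over $[t_{j-1},t_j]$, independent of $g_j$, provides the randomness needed to draw $m_j$. Let $M_t=\E[m_k\mid m_0,(B_s)_{s\le t}]$, so that $M_{t_j}=m_j$. By martingale representation, $\de M=\tilde a\,\de B$. Hence $M\in\cM$ with $a=|\tilde a|$, and $\cE(M)\ge\E\int w\tilde a\,\de t=\V_t(m)$.

Let $\delta$ be the maximum in \eqref{eq:penalty}, and $\theta=1/(1+\delta)$. The function $f=f_{M^{[\theta]}}$ satisfies $f(\theta t_{j-1})\ge1-\theta+\theta(t_j-\delta)=\theta t_j$ for $j\le k$, and $f(\theta t_k)=1$. So $M^{[\theta]}\in\cM_k$, and $\V_t(m)\le A_k+K\delta$.

(b) Let $A=\sup_{\cM_\infty}\cE$. Clearly $A\le\cP(\mu)$ for all $\mu$, so $A\le\ALG$ by Lemma \ref{lem:verify}. For $M\in\cM$, let $\delta=\max_t(t-f_M(t))_+$ and $\theta=1/(1+\delta)$. Then $M^{[\theta]}\in\cM_\infty$, so $\cE(M)-K\delta\le A$. Equivalently,
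\[
\sup_{M\in\cM}\ \min_{\mu([0,1])\le2K}\Big\{\cE(M)+\frac12\int(f_M(t)-t)\,\mu(\de t)\Big\}\le A .
\]
The pairs $(\cE(M),f_M)$ form a convex set, and the measures form a weakly compact convex set. The minimax theorem gives $\mu_*$ of mass at most $2K$ with $\cP(\mu_*)\le A$. Atoms at $0$ and $1$ can be removed, since $f_M(t)\ge t$ there.

Finally, let $1/\delta$ be an integer. Take $\gamma$ constant on each $[(i-1)\delta,i\delta)$, such that $\xi''\gamma$ has integral $\mu_*((i\delta,(i+1)\delta])$ on that interval. This moves mass to the left by at most $2\delta$, and discards the mass in $(0,\delta]$. Each $f_M$ is non-negative and non-decreasing, so $\Par(\gamma)\le\cP(\mu_*)+2K\delta$. Since $\gamma\in\cuL$, we get $\ALG\le A$.
\end{proof}

Let $\cD$ be the set of non-negative $C^3$ piecewise polynomial functions with compact support in $(0,1)$. For $h\in\cD$ and small $|\delta|$, put $M^\delta_t=M_{t+\delta h(t)}$.

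\begin{lemma}\label{lem:second}
Let $h\in\cD$, let $|\delta|$ be small, and let $M\in\cM_\infty$ satisfy $\cE(M)\ge\ALG-\delta^2$. Then
\begin{equation}\label{eq:second}
\cE(M^\delta)\ge\ALG-\frac\delta2\int h\,\de\mu_*-C_h\delta^2 .
\end{equation}
Moreover, if $\cP(\mu_n)\to\ALG$, then $\mu_n\to\mu_*$ vaguely on $(0,1)$.
\end{lemma}

\begin{proof}
Let $T_\delta$ be the inverse of $t\mapsto t+\delta h(t)$. Then $\cE(M^\delta)=\E\int w(T_\delta)\sqrt{T_\delta'}\,a\,\de t$. The weight has bounded second derivative in $\delta$, because $w$ is smooth near the support of $h$. Hence
\[
\cE(M^\delta)+\cE(M^{-\delta})\ge2\ALG-C_h\delta^2 .
\]
Since $f_{M^{\pm\delta}}(t)\ge t\pm\delta h(t)$, we also have $\cE(M^{\pm\delta})\le\cP(\mu)\mp\frac\delta2\int h\,\de\mu$ for every $\mu$. The lower sign with $\mu=\mu_*$ gives \eqref{eq:second}. The upper sign with $\mu=\mu_n$ then gives
\[
\frac\delta2\int h\,\de(\mu_n-\mu_*)\le\cP(\mu_n)-\ALG+C_h\delta^2 .
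\]
Let $n\to\infty$, and then let $\delta\to0$ from either side. Convergence for all $h\in\cD$ implies vague convergence.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mu}}\label{sec:positive}

Lemmas \ref{lem:verify} and \ref{lem:second} give the convergence. To prove $\rho>0$, we bound one particular minimizing sequence from below.

Throughout this subsection, time is $r=\xi'(t)\in[0,R]$ with $R=\xi'(1)$, so that $\xi''\gamma\,\de t=\gamma\,\de r$. The inverse map $t=q(r)$ is concave. By Lemma \ref{lem:verify}, $\Par$ is weak-$*$ lower semicontinuous on the set of measurable $\gamma$ with $0\le\gamma\le n$. Let $\gamma=\gamma_n$ be a minimizer on this set. Step functions are dense, so $\Par(\gamma_n)\to\ALG$.

Let $X$ be the diffusion of Lemma \ref{lem:verify}. Let $M_r,u_r,v_r$ be the first three $x$-derivatives of $\Phi$ at $(r,X_r)$, and note that $u\ge0$. For a Brownian motion $W$, It\^o's formula gives
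\[
\de X=\gamma M\,\de r+\de W,\qquad \de M=u\,\de W,\qquad \de u=-\gamma u^2\,\de r+v\,\de W .
\]
So $F(r)=\E M_r^2$ has $F(0)=0$, $F(R)=1$, and
\begin{equation}\label{eq:F}
F'=\E u^2,\qquad F''=\E v^2-2\gamma\,\E u^3\quad\text{a.e.}
\end{equation}

\medskip\noindent\emph{Step 1: the contact set.}
Let $0\le\tilde\gamma\le n$, and let $F_s$ correspond to $\gamma^s=\gamma+s(\tilde\gamma-\gamma)$ for $s\in(0,1)$. Testing $\cP(\gamma\,\de r)$ with the optimal martingale for $\gamma^s$ gives
\[
\Par(\gamma^s)\ge\Par(\gamma)\ge\Par(\gamma^s)-\frac s2\int(F_s-q)(\tilde\gamma-\gamma)\,\de r .
\]
As $s\to0$ we have $F_s\to F$ pointwise, by \eqref{eq:lip}, the derivative bounds and Gronwall's lemma. Hence $\int(F-q)(\tilde\gamma-\gamma)\,\de r\ge0$. So $\gamma=0$ a.e.\ on $\{F>q\}$, and $\gamma=n$ a.e.\ on $\{F<q\}$.

On a component of $\{F>q\}$, the function $F-q$ would be convex by \eqref{eq:F} and zero at both ends, which is impossible. (This adapts the full support argument of \cite{AMS}.) Thus $F\le q$. On $Z=\{r\in(0,R):F(r)=q(r)\}$ we then have $F'=q'$, and $F''=q''\le0$ almost everywhere. Therefore
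\begin{equation}\label{eq:contact}
\E v^2\le2\gamma\,\E u^3\qquad\text{a.e.\ on }Z .
\end{equation}

Fix a small $\eta>0$. In the rest of this proof, constants may depend on $\eta$ but not on $n$. Testing $\cP$ with the constant martingale $1$ gives $\frac12\int(1-q)\gamma\,\de r\le\Par(\gamma)\le\Par(0)$. Hence
\begin{equation}\label{eq:mass}
\int_0^{R-\eta}\gamma\,\de r\le C,\qquad |[0,R-\eta]\setminus Z|\le C/n .
\end{equation}
For large $n$ we can thus choose $r_1\in Z\cap[\eta,2\eta]$ and $r_2\in Z\cap[R-2\eta,R-\eta]$.

\medskip\noindent\emph{Step 2: an upper bound on $\E u^3$.}
Integrals in this step are over $[r_1,r_2]$. The equation for $u$ gives $\int\gamma\,\E u^2\le\E u_{r_1}\le\sqrt{q'(\eta)}$. The non-negative process $(1-M^2)u$ has drift $-\gamma(1-M^2)u^2-u^3-2Muv$, so
\[
\int\E u^3\le\E u_{r_1}+2\int\E|uv| .
\]
We claim that
\[
2\int\E|uv|\le\frac12\int\E u^3+4\int\gamma\,\E u^2 .
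\]
On $Z$ the inequality holds pointwise a.e., by \eqref{eq:contact} and Cauchy--Schwarz. On a component $I$ of $[r_1,r_2]\setminus Z$ we have $\gamma=n$, and $F'=q'$ at both ends. So $\int_IF''\le0$, that is, $\int_I\E v^2\le2n\int_I\E u^3$. The claim on $I$ follows from $2|uv|\le v^2/(4n)+4nu^2$. Combining these bounds,
\begin{equation}\label{eq:third}
\int_{r_1}^{r_2}\E u^3\,\de r\le10\sqrt{q'(\eta)} .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on $\E v^2$.}
Let $G_n$ be the set of $r\in Z\cap[r_1,r_2]$ such that $\E u_r^3\le\Lambda$ and $\int_{r-s}^r\gamma\le\Lambda s$ for all $s\in(0,r]$. We use \eqref{eq:mass}, \eqref{eq:third}, Markov's inequality and the Hardy--Littlewood maximal inequality. They allow us to fix $\Lambda$, independent of $n$, such that $|G_n|\ge R-5\eta$ for large $n$.

Fix $r\in G_n$. We compare $X_r$ with a Gaussian by delaying its drift. For $i\ge0$ let $I_i=[r-2^{-i}r,r-2^{-i-1}r)$. Set $\beta=0$ on $I_0$, and $\beta=|I_{i+1}|^{-1}\int_{I_i}\gamma M$ on $I_{i+1}$. Then $\beta$ is adapted, $|\beta|\le4\Lambda$, and $X_r=W_r+\int_0^r\beta$. Girsanov's theorem and Cauchy--Schwarz give
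\begin{equation}\label{eq:girsanov}
\big(\E|\partial_x^3\Phi(r,W_r)|\big)^2\le e^{16\Lambda^2R}\,\E v_r^2 .
\end{equation}

Since $|X_r-W_r|\le C$, there is a constant $L$ with $\P(|X_r|>L)\le q(\eta)/2$. We have $\E M_r^2=q(r)\ge q(\eta)$, and $\partial_x\Phi$ is odd, non-decreasing and bounded by one. Hence $\partial_x\Phi(r,L)\ge\sqrt{q(\eta)/2}$. Put $\lambda=\sqrt{q(\eta)/2}/L$. Then $\partial_x^2\Phi(r,\cdot)\ge\lambda$ somewhere in $[0,L]\subseteq[0,2/\lambda]$. Since $\int_0^\infty\partial_x^2\Phi\,\de x\le1$, we also have $\partial_x^2\Phi(r,\cdot)\le\lambda/2$ somewhere in $[0,2/\lambda]$. Thus
\[
\int_0^{2/\lambda}|\partial_x^3\Phi(r,x)|\,\de x\ge\lambda/2 .
\]
The density of $W_r$ is bounded below on this interval, so \eqref{eq:girsanov} gives $\E v_r^2\ge c$.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:contact}, $\gamma_n\ge c/(2\Lambda)$ a.e.\ on $G_n$. Along a subsequence, $\ind_{G_n}$ converges weak-$*$ to some $\chi$ with $0\le\chi\le1$ and $\int\chi\ge R-5\eta$. Lemma \ref{lem:second} gives $\mu_*\ge\frac c{2\Lambda}\chi\,\de r$. So the density of $\mu_*$ with respect to $\de r$ vanishes on a set of measure at most $5\eta$. Let $\eta\to0$, and recall that $\xi''>0$ on $(0,1)$. \qed

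\subsection{Near-optimal martingales have unit speed}\label{sec:speed}

\begin{lemma}\label{lem:speed}
If $M^n\in\cM_\infty$ and $\cE(M^n)\to\ALG$, then $f_{M^n}(t)\to t$ uniformly and $\int_0^1|f_{M^n}'-1|\,\de t\to0$.
\end{lemma}

\begin{proof}
Drop the index $n$, and write $f=f_M$ and $\eta=\ALG-\cE(M)$. Since $\cP(\mu_*)=\ALG$,
\begin{equation}\label{eq:slack}
\int_0^1(f(t)-t)\rho(t)\,\de t\le2\eta .
\end{equation}
If $f(t_0)\ge t_0+2\delta$, then $f(t)-t\ge\delta$ on $[t_0,t_0+\delta]$. As $\rho>0$ a.e., uniform convergence follows.

For the derivative, we compare $M$ with random changes of its clock. For $T,s,\theta$ as in Lemma \ref{lem:clock}(b), the two parts of that lemma give
\begin{equation}\label{eq:test}
\E\int_0^1w_\theta(t)\,a_t\big(\sqrt{T_t'}-1\big)\,\de t\le\eta+Ks .
\end{equation}
We use this with $s\le1$, so that $w_\theta\ge w_{1/2}$. Fix $A\ge1$. Put $\bar a=a\wedge A$, extended by zero to negative times.

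\emph{Large values of $a$.} Let $\hat a_t=a_t\ind\{\<M\>_t\le\sqrt A\}$. Take $T'=1+\hat a^2/A^2$ and $s=A^{-3/2}$. Since $\sqrt{1+x^2}-1\ge x/3$ for $x\ge1$, inequality \eqref{eq:test} gives
\[
\E\int_0^1 w_{1/2}\,\hat a^2\ind\{\hat a>A\}\,\de t\le3A\eta+3KA^{-1/2}.
\]
Also $\E\int(a^2-\hat a^2)\,\de t=\E(\<M\>_1-\sqrt A)_+\le CA^{-1/2}$. Hence
\begin{equation}\label{eq:UI}
\E\int_0^1w_{1/2}\,(a^2-\bar a^2)\,\de t\le3A\eta+CA^{-1/2}.
\end{equation}

\emph{Oscillations of $a$.} For $s\in(0,1]$, let $y_t=\bar a_t-\bar a_{t-s}$ and $T'=1+y/(4A)$. This clock is admissible, since $T'\ge3/4$ and $T_t-t=(4A)^{-1}\int_{t-s}^t\bar a\in[0,s]$. Where $a>\bar a$ we have $y\ge0$. Using $\sqrt{1+x}\ge1+x/2-x^2/2$ and $2\bar a_ty_t=y_t^2+\bar a_t^2-\bar a_{t-s}^2$, we get
\[
a_t\big(\sqrt{T_t'}-1\big)\ge\bar a_t\Big(\frac{y_t}{8A}-\frac{y_t^2}{32A^2}\Big)\ge\frac{y_t^2}{32A}+\frac{\bar a_t^2-\bar a_{t-s}^2}{16A}.
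\]
Since $w_\theta$ is non-decreasing, $\int_0^1w_\theta(t)(\bar a_t^2-\bar a_{t-s}^2)\,\de t\ge-A^2w(1)s$. So \eqref{eq:test} gives
\begin{equation}\label{eq:osc}
\E\int_0^1w_{1/2}(t)\,(\bar a_t-\bar a_{t-s})^2\,\de t\le C_A(\eta+s).
\end{equation}

We have $f'(t)=\E a_t^2$, and $w_{1/2}$ is bounded below on $[\delta,1]$. For $s\le s_0\le\delta$, the bounds \eqref{eq:UI} and \eqref{eq:osc} therefore give
\[
\int_{2\delta}^1|f'(t)-f'(t-s)|\,\de t\le C_\delta(A\eta+A^{-1/2})+C_{A,\delta}\sqrt{\eta+s_0}.
\]
The average of $f'(t-s)$ over $s\in[0,s_0]$ is $(f(t)-f(t-s_0))/s_0$, which tends to $1$ uniformly. Also $\int_0^{2\delta}|f'-1|\le f(2\delta)+2\delta\to4\delta$. Hence
\[
\limsup_{n\to\infty}\int_0^1|f'-1|\,\de t\le4\delta+C_\delta A^{-1/2}+C_{A,\delta}\sqrt{s_0}.
\]
Let $s_0\to0$, then $A\to\infty$, then $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:proofrate}

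Since $\cM_k\subseteq\cM_\infty$, we have $\ALG_k\le\ALG$. If $M\in\cM_\infty$ and $\theta=k/(k+1)$, then $f_{M^{[\theta]}}(t)\ge1\wedge(t+\frac1{k+1})$, so $M^{[\theta]}\in\cM_k$. Lemma \ref{lem:clock}(a) gives $\ALG_k\ge\ALG-K/(k+1)$.

\medskip\noindent\emph{Lower bound on the gap.}
Choose $M\in\cM_k$ with $\cE(M)\ge\ALG_k-k^{-2}$. Let $f=f_M$ and $t_j=f^{\circ j}(0)$. For $t\in[t_j,t_{j+1})$, let $\Delta(t)=t_{j+1}-t_j$, and let $e_k(t)$ be the average of $|f'-1|$ over this interval. Then
\[
f(t)-t=\Delta(t)+\int_{t_j}^t(f'-1)\ge\Delta(t)(1-e_k(t))_+ ,
\]
where we also used $f(t)\ge t$. Moreover $\int_0^1\de t/\Delta(t)\le k+1$. By \eqref{eq:slack} and Cauchy--Schwarz,
\[
2(k+1)(\ALG-\ALG_k+k^{-2})\ge\Big(\int_0^1\sqrt{\rho\,(1-e_k)_+}\,\de t\Big)^2 .
\]
By Lemma \ref{lem:speed}, $\int e_k=\int|f'-1|\to0$. So the right side tends to $2\kappa$.

\medskip\noindent\emph{Upper bound on the gap.}
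Fix $h\in\cD$ and $\beta>0$, and put
\[
I=\int_0^1\frac{\de t}{h(t)+\beta},\qquad J=\frac12\int h\,\de\mu_*+K\beta .
\]
For small $\delta>0$, take $M$ as in Lemma \ref{lem:second}. Let $\theta=1-\beta\delta$ and $\hat M=(M^\delta)^{[\theta]}$. Lemmas \ref{lem:clock}(a) and \ref{lem:second} give
\begin{equation}\label{eq:construct}
\cE(\hat M)\ge\ALG-J\delta-O(\delta^2),\qquad 0\le f_{\hat M}-\bar f\le\max_t(f_M(t)-t),
\end{equation}
where
\[
\bar f(t)=1\wedge\big(t+\beta\delta+\delta\theta\,h(t/\theta)\big).
\]
As long as $\bar f(t)<1$, the integral of $1/(h+\beta)$ over $[t,\bar f(t)]$ is $\delta+O(\delta^2)$. So the orbit of $0$ under $\bar f$ reaches $1$ in $I/\delta+O(1)$ steps, and the orbit under $f_{\hat M}$ is no slower. Taking $\delta=I/(k-C_{h,\beta})$ yields $\limsup_kk(\ALG-\ALG_k)\le IJ$.

It remains to show that $\inf_{h,\beta}IJ\le\kappa$. Let $h_L$ equal $\min(\rho^{-1/2},L)$, except that it vanishes on a Lebesgue-null set carrying the singular part of $\mu_*$. Approximate $h_L$ in $L^1(\mu_*+\de t)$ by elements of $\cD$. In the limit,
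\[
I\le\int_0^1\max(\sqrt\rho,1/L)\,\de t,\qquad J\le\frac12\int_0^1\sqrt\rho\,\de t+K\beta .
\]
Now let $L\to\infty$ and $\beta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:opt}}

Fix $h,\beta$ as above and $J'>J$ such that $IJ'<\kappa'$. Constants may now depend on these choices. Put $\delta=\eps/J'$ and $\ell=\lceil\eps^{-6}\rceil$. The algorithm computes the orbit of $0$ under $\bar f$ until it reaches $1$, say in $k+1$ steps. For small $\eps$ we have $k\le\kappa'/\eps$. It rounds this orbit to a grid $\bar t$ in $\ell^{-1}\mathbb Z$, solves the linear program, and runs the iteration with the resulting scheme. The cost is as stated.

By Lemma \ref{lem:speed}, we can choose $M$ in \eqref{eq:construct} with $\max_t(f_M(t)-t)$ arbitrarily small. The proof of Proposition \ref{prop:dual}(a) then turns $\hat M$ into a $k$-step scheme whose grid is within $2/\ell$ of $\bar t$. Its value is at least $\ALG-(1-2c)\eps$, for some $c>0$ and all small $\eps$. By Lemma \ref{lem:LP}, the computed scheme has value at least
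\[
\ALG-(1-2c)\eps-O(\eps^{3/2})\ge\ALG-(1-c)\eps,
\]
and its grid is within $O(\eps^5)$ of the orbit. So $b_j^2$ is of order $\eps$ for $j\le k$, and $b_{k+1}^2=O(\eps)$. Thus $\varrho\le C$. Apply Theorem \ref{thm:scheme} with $L=2\log(1/\alpha)$. Its error term is at most $c\eps$ when $N\ge C\eps^{-2}\log(1/\alpha)$. This proves Theorem \ref{thm:main}.

Under the hypotheses of Corollary \ref{cor:opt}, $\ALG=\lim_N\E\,\OPT_N$. For even $\xi$, the sequence $N\,\E\,\OPT_N$ is superadditive, by the zero-temperature limit of \cite{GT}. Hence $\E\,\OPT_N\le\ALG$. Gaussian concentration gives $\OPT_N\le\ALG+C\sqrt{\log(2/\alpha)/N}$ with probability at least $1-\alpha/2$. Now apply Theorem \ref{thm:main} with some $\kappa''\in(\kappa,\kappa')$, accuracy $\eps\kappa''/\kappa'$ and failure probability $\alpha/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

\subsection{A dual certificate}

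Given a grid $t$ and $\lambda\in\R_{\ge0}^k$, define $\phi_k(y)=|y|$ and
\begin{equation}\label{eq:recursion}
\phi_{j-1}(y)=\sup_{x\in\R}\Big\{\E\,\phi_j(y+\lambda_jx+s_jg)-\frac{\lambda_j}2x^2\Big\},\qquad g\sim{\sf N}(0,1).
\end{equation}
By induction, each $\phi_j$ is $1$-Lipschitz and the supremum is attained in $[-1,1]$.

\begin{lemma}\label{lem:cert}
For every grid there is $\lambda\in\R^k_{\ge0}$ with $\sum_j\lambda_j\le2K$ and $\phi_0(0)-\frac12\sum_j\lambda_jt_j\le\ALG_k$.
\end{lemma}

\begin{proof}
The laws of $k$-step schemes form a convex set. By \eqref{eq:penalty} and the minimax theorem, there is $\lambda\ge0$ with $\sum_j\lambda_j\le2K$ such that every scheme satisfies
\[
\V_t(m)+\frac12\sum_j\lambda_j(\E m_{j-1}^2-t_j)\le\ALG_k .
\]
Let $y_0=0$ and $y_j=y_{j-1}+\lambda_jx_j+s_jg_j$, where $x_j$ is a measurably chosen maximizer in \eqref{eq:recursion} at $y_{j-1}$. Take the scheme $m_j=\E[{\rm sign}(y_k)\mid g_1,\dots,g_j]$, with ${\rm sign}(0)=1$. Then
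\[
\phi_0(0)=\E[m_ky_k]-\sum_j\frac{\lambda_j}2\E x_j^2=\V_t(m)+\sum_j\lambda_j\E\Big[x_jm_{j-1}-\frac{x_j^2}2\Big]\le\V_t(m)+\frac12\sum_j\lambda_j\E m_{j-1}^2 .
\]
The two displays prove the lemma.
\end{proof}

\subsection{Verification}

Let $D=kd+1$. We may assume $D\le N\eta^2$, since otherwise the bound is trivial. A $(k,d)$-query algorithm defines an exploration with $n_j=jd$ for $j\le k$. Indeed, let $V_j$ contain the queries of the first $j$ rounds, let $V_{k+1}$ also contain $\bs$, and add arbitrary directions when needed. Then $\bs=\bx^{k+1}(\hat u)$ for a random unit vector $\hat u\in\R^D$.

First fix a deterministic unit vector $u$. Let $t_j=q_j(u,u)$, and take $\lambda$ from Lemma \ref{lem:cert}. Define
\[
\by^j=\sum_{i\le j}\big(\lambda_i\bx^i(u)+\bz^i(u)\big),\qquad S_j=\frac1N\sum_{n\le N}\phi_j(y^j_n).
\]
The vector $\bx^j(u)$ is $\cG_{j-1}$-measurable, with $\|\bx^j(u)\|_N^2=t_j$. Given $\cG_{j-1}$, we have $\bz^j(u)\sim{\sf N}(0,s_j^2I_N)$. Applying \eqref{eq:recursion} to each coordinate gives
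\[
\E[S_j\mid\cG_{j-1}]\le S_{j-1}+\lambda_jt_j/2 .
\]
By Gaussian concentration, $S_j-\E[S_j\mid\cG_{j-1}]$ is conditionally sub-Gaussian with variance proxy $s_j^2/N$. Since $\sum_js_j^2\le\xi'(1)$, the bound
\begin{equation}\label{eq:super}
S_k\le\phi_0(0)+\frac12\sum_j\lambda_jt_j+\eta
\end{equation}
fails with probability at most $e^{-cN\eta^2}$. Suppose that it holds and that $|u-\hat u|\le\eta$. Then $\<\bx^j(u),\bs\>_N=q_j(u,\hat u)\ge t_j-\eta$. Since $\<\by^k,\bs\>_N\le S_k$, we obtain
\[
\<\bz(u),\bs\>_N\le S_k-\sum_j\lambda_j(t_j-\eta)\le\ALG_k+(1+2K)\eta .
\]

Next we pass from $u$ to $\hat u$. Apply Dudley's inequality and Gaussian concentration to $Y(u)$, and to $\<\partial_v\bz(u),\by\>_N$ indexed by $u,v\in\Ball$ and $\|\by\|_N\le1$. By Proposition \ref{prop:SE}(c), with probability at least $1-Ce^{-cN\eta^2}$,
\[
\sup_{u\in\Ball}|Y(u)|\le C\eta,\qquad \sup_{u,v\in\Ball}\|\partial_v\bz(u)\|_N\le C .
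\]
Take a union bound for \eqref{eq:super} over an $\eta$-net of the unit sphere with at most $(3/\eta)^D$ points. Let $u$ be the point of the net nearest to $\hat u$. Outside an event of probability $C(3/\eta)^De^{-cN\eta^2}$, Proposition \ref{prop:SE}(b) gives
\[
H_N(\bs)/N=\<\bz(\hat u),\bs\>_N+Y(\hat u)\le\<\bz(u),\bs\>_N+C\eta\le\ALG_k+C\eta .
\]
Rescaling $\eta$ proves Theorem \ref{thm:lower}.

For Corollary \ref{cor:lower}, recall that $\ALG_k$ is non-decreasing in $k$. By Theorem \ref{thm:rate}, there is $c=c(\xi,\kappa')>0$ such that $\ALG_k\le\ALG-(1+c)\eps$ for all small $\eps$ and all $k\le\kappa'/\eps$. Apply Theorem \ref{thm:lower} with $\eta=c\eps$. \qed

\appendix

\section{State evolution: Proof of Proposition \ref{prop:SE}}\label{app:SE}

Let $V\subseteq V'$ be deterministic subspaces. Expand $H_N$ in an orthonormal basis adapted to both. By rotation invariance, distinct monomials have independent coefficients. The function $H^V$ collects the monomials of degree at most one in the coordinates of $V^\perp$. Hence $H^V$, $H^{V'}-H^V$ and $H_N-H^{V'}$ are independent. Moreover, $H_N-H^V$ has covariance
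\begin{equation}\label{eq:cov}
N\big[\xi(q)-\xi(q')-\xi'(q')(q-q')\big],\qquad q=\<\bx,\by\>_N,\quad q'=\<P\bx,P\by\>_N .
\end{equation}
We have $H^{V_0}=0$, and $V_j$ is $\cG_{j-1}$-measurable. By induction on $j$, the field $\bar H^j=H_N-H^{V_{j-1}}$ is therefore, given $\cG_{j-1}$, centered Gaussian with covariance \eqref{eq:cov} for $P=P_{j-1}$.

\medskip\noindent\emph{Proof of (a).}
The first term of $\bz^j(u)$ equals $P_j^\perp\nabla\bar H^j(\bx^j(u))$. Differentiate \eqref{eq:cov} in directions orthogonal to $V_j$. This shows that the term has conditional covariance $Q_j(u,v)P_j^\perp$. The second term is conditionally independent of it, with covariance $Q_j(u,v)P_j$. The sum has covariance $Q_j(u,v)I_N$, which is deterministic. Measurability holds because $H^{V_j}$ determines $\nabla H_N$ on $V_j$.

\medskip\noindent\emph{Proof of (b).}
We omit the argument $u$. By definition,
\[
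H_N(\bx^j)-H_N(\bx^{j-1})=\bar H^j(\bx^j)+\<\nabla H_N(\bx^{j-1}),\bx^j-\bx^{j-1}\>.
\]
Sum over $j\le k+1$ and sum by parts, using $\nabla H_N(0)=0$:
\[
H_N(\bx^{k+1})=\sum_{j=1}^{k+1}\bar H^j(\bx^j)+\sum_{j=1}^k\<\nabla H_N(\bx^j)-\nabla H_N(\bx^{j-1}),\bx^{k+1}-\bx^j\>.
\]
Since $\bx^{k+1}-\bx^j\perp V_j$, the $j$-th inner product equals $\<\bz^j,\bx^{k+1}\>-\<\bzeta^j,\bx^j\>$. So the identity in (b) holds with
\[
Y(u)=\frac1N\sum_{j=1}^{k+1}\bar H^j(\bx^j(u))-\sum_{j=1}^k\<\bzeta^j(u),\bx^j(u)\>_N .
\]
The two terms with index $j$ are $\cG_j$-measurable. Given $\cG_{j-1}$, they are independent centered Gaussian fields with deterministic covariances. So $Y$ is Gaussian. With $q=u\cdot v$ and $q_j=q_j(u,v)$,
\[
N\,\E Y(u)Y(v)=\xi(q)-\sum_{j=1}^{k+1}\xi'(q_{j-1})(q_j-q_{j-1})+\sum_{j=1}^kq_jQ_j .
\]

\medskip\noindent\emph{Proof of (c).}
Sums and products of positive semidefinite kernels are positive semidefinite. So the last kernel is dominated, in the positive semidefinite order, by $\xi(q)+q\xi'(q)$. Each coordinate of $\bz$ has covariance $\xi'(q_k)$, which is dominated by $\xi'(q)$. Domination passes to the variances of derivatives. The two dominating kernels are power series in $u\cdot v$ with radius of convergence larger than one. Their directional derivatives of order at most four are thus bounded on $\Ball^2$ by a constant that depends only on $\xi$. \qed

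\end{document}
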